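# Near-Optimal Bayesian Active Learning with Markov Random Field Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian active learning with persistent, correlated noise. Earlier competitiveness guarantees either assume conditionally independent tests or pay the logarithm of the number of noise patterns, which is typically linear in the number $N$ of tests. We give an algorithm, SoftCut, whose ratio is polylogarithmic whenever the noise is a Markov random field of bounded treewidth. The correlations may be arbitrarily strong and may depend on the hypothesis. With $n$ hypotheses, unit costs and treewidth $w$, it determines the correct class within a factor $O((w+1)\log^2N\log n)$ of the optimal expected cost. When errors are allowed, it matches the error of any policy up to a factor $1+\varepsilon$ at polylogarithmic overhead. Neither ratio depends on the prior or the noise level. The second guarantee extends to weakly dependent noise on arbitrary bounded-degree graphs. We also show that tree-structured noise is strictly harder than independent noise, and that efficient exact inference alone does not permit a polylogarithmic ratio.

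## 1 Introduction

Which sensor should we read next, if neighboring sensors tend to fail together? Which question should we put to a subject whose lapses of attention come in runs? In such problems, a test that says nothing about the hypothesis may reveal how another test was corrupted, or where a reliable one can be found. We want policies that exploit this nearly as well as the optimal one.

Golovin, Krause and Ray [9] approached noisy active learning by listing all pairs of a hypothesis and a noise pattern $\theta$, and cutting edges between pairs that call for different decisions. For unit costs this gives a ratio of $O(\log n+\log|\mathrm{supp}\,\Theta|)$. (See [18] for a gap in the underlying analysis, and [5] for an independent proof of this ratio.) Arbitrary correlations are allowed. But if every test can err, then typically $\log|\mathrm{supp}\,\Theta|=\Theta(N)$, which is the ratio of simply running every test. For that regime they proposed a heuristic for models with efficient inference, without a guarantee.

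Later guarantees assume that tests are independent given one of $n$ listed hypotheses or root causes. They also depend on the noise rate [4], on a separation parameter [7], or on the number of noisy entries [15]. Making a Markov chain conditionally independent can require exponentially many root causes. For graphical models, Krause and Guestrin [17] optimize local rewards exactly on chains and prove exact optimization intractable on polytrees. Heydari, Tajer and Poor [12] study sequential sampling to decide between two Markov networks. We know of no earlier polylogarithmic ratio even for noise that forms a binary Markov chain.

We first reduce active learning under an *arbitrary* noise law to a ratio problem, *Densest Soft Cut*. We then approximate that problem in the two classical regimes of tractable inference: bounded treewidth and weak dependence. The main result is Theorem 7, and Theorem 8 gives lower bounds.

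Several ingredients are borrowed. Our score is a soft form of edge cutting [9], and combining edge weights with entropy follows [4]. Observing separators to decouple a model is the idea behind [17]. Our rounding adapts that of Garg, Konjevod and Ravi for Group Steiner Tree [8]. Szyfelbein and Dereniowski [21] used that problem for noiseless decision trees with precedence constraints, and Rohwedder and Zenklusen [20] use related programs for submodular Markov decision processes. We also use Hellinger processes [14], metric medians [19], and the doubling analysis of minimum latency problems [13].

## 2 Bayesian Active Learning with Correlated Noise

A hypothesis $h$ is drawn from a known prior on $n\ge2$ hypotheses, which are partitioned into classes $\mathcal H_1,\mathcal H_2,\dots$. There are $N\ge2$ tests, each with $q\ge2$ possible outcomes. Given $h$, the outcome vector has a known law $P_h$. It is drawn once, so repeating a test is useless. Test costs lie in $[1,\rho]$ and sum to $C$.

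A policy $\pi$, possibly randomized, runs tests adaptively and then announces a class. It has expected cost $c(\pi)$ and error probability $\mathrm{err}(\pi)$. For a penalty $\lambda\in[1,\infty]$, the optimal risk is
$$R^*=\min_\pi\ \{c(\pi)+\lambda\,\mathrm{err}(\pi)\},\qquad \infty\cdot0=0.$$
If the full outcome vector determines the class, then $\lambda=\infty$ is the Equivalence Class Determination problem of [9], with the noise patterns given implicitly.

A *state* $\psi$ records the outcomes seen so far, and $p$ is the posterior at $\psi$. Hypotheses with $p(h)=0$ are dropped. A policy started at $\psi$ pays only for new tests, and we write $c(\pi\mid\psi)$ and $\mathrm{err}(\pi\mid\psi)$ for its cost and error. Let $P_h^\pi$ be the law of its transcript, random seed included, given $\psi$ and $h$. Put $P^\pi=\sum_hp(h)P_h^\pi$.

The noise is *Markov on a graph $G$* on the tests if each $P_h$ is proportional to a product of nonnegative tables on cliques of $G$. These tables are part of the input. They may contain zeros and may depend arbitrarily on $h$.

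## 3 The Densest Soft Cut Problem and the SoftCut Algorithm

Scoring single tests cannot work. If the class is the parity of two uniform bits hidden among many useless ones, no single test changes the posterior. We therefore score entire subpolicies. Nothing in this section restricts the laws $P_h$.

**The Densest Soft Cut problem.** For $s\in[0,1]$, let
$$D_s(P,R)=1-\sum_{x:\,P(x)R(x)>0}P(x)^{1-s}R(x)^s,\qquad D=D_{1/2}.$$
Here $D$ is the squared Hellinger distance, while $D_0(P^\pi,P_h^\pi)$ is the probability that $\pi$ rules out $h$. Intermediate orders give partial credit for making $h$ unlikely.

Given weights $\omega_h\ge0$ of total at most one and orders $s_h\in[0,\frac12]$, the *score* of a policy is $F=F_1+F_2$, where
$$F_1(\pi)=\sum_hp(h)D(P^\pi,P_h^\pi),\qquad F_2(\pi)=\sum_h\omega_hD_{s_h}(P^\pi,P_h^\pi).$$
The problem is to maximize score per unit cost. An *$\alpha$-oracle*, for $\alpha\ge1$, takes $\psi$, a score and a number $B>0$, and does one of two things:

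* It returns a policy $\sigma$ that always runs a new test and has $c(\sigma\mid\psi)\le\alpha BF(\sigma)$.
* It correctly declares $\psi$ *saturated*, meaning that $F(\pi)\le c(\pi\mid\psi)/B$ for every policy $\pi$.

The oracle need only work at states reached by running its own outputs.

**The SoftCut algorithm.** Let $\mathcal H_i$ be a most probable class and $\xi=1-p(\mathcal H_i)$. The risk of stopping is $r=\lambda\xi$. Set $M=100n^2C$, $L=\max(2,\ln n)$, $\beta=1-1/L$, and
$$f(x)=\begin{cases}x^\beta,&x\le1,\\1+\beta\ln x,&x>1.\end{cases}$$
For finite $\lambda$, let $f_h=f(\lambda p(h)/M)$ and $s_h=1/(2\max(1,f_h))$. For $\lambda=\infty$, let $f_h=\mathbf 1[p(h)>0]$ and $s_h=0$. Put $\Psi_i=\sum_{h\notin\mathcal H_i}f_h$. We use $\omega_h=f_h/\Psi_i$ if $\xi\le\frac12$ and $h\notin\mathcal H_i$, and $\omega_h=0$ otherwise.

> **SoftCut$(\lambda,\varepsilon)$.** Set $B=1$ and repeat:
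> 1. If $r\le1$, stop.
> 2. If $B>C$, run all remaining tests and stop.
> 3. Call the oracle with the current score. If it returns $\sigma$, run $\sigma$.
> 4. If instead it declares saturation, stop if $r\le\varepsilon B/3$, and otherwise double $B$.
>
> On stopping, announce a most probable class.

There are $O(N+\log C)$ oracle calls. The analysis rests on two facts, proved in Appendix A. Little score can be collected in total, and a saturated state certifies a lower bound for every competitor.

**Proposition 1.** *From any state onward, the expected sum of $F(\sigma)$ over the subpolicies that SoftCut runs is at most $\Lambda$. Here $\Lambda=O(\log n\cdot\log(nC\ln(e\lambda)))$ for finite $\lambda$, and $\Lambda=O(\log n)$ for $\lambda=\infty$.*

**Proposition 2.** *Suppose SoftCut finds $\psi$ saturated at $B$, and let $\pi$ be any policy started at $\psi$.*

*(a) If $r\le\varepsilon B/3$, then $c(\pi\mid\psi)+\lambda\,\mathrm{err}(\pi\mid\psi)\ge(1-\varepsilon)r$.*

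*(b) If $r>\varepsilon B/3$, then $\pi$ spends more than $B/400$ with probability at least $1/10$, or $\lambda\,\mathrm{err}(\pi\mid\psi)\ge\varepsilon B/6$.*

**Theorem 3.** *Let $0<\varepsilon\le\frac12$ and $R^*<\infty$. With an $\alpha$-oracle, the SoftCut policy $\hat\pi$ satisfies*
$$\lambda\,\mathrm{err}(\hat\pi)\le\frac{R^*}{1-\varepsilon},\qquad c(\hat\pi)\le O\!\left(\frac{\alpha\Lambda\log C}{\varepsilon}\right)R^*.$$
*For $\lambda=\infty$ it never errs, and $c(\hat\pi)\le O(\alpha\log n)R^*$.*

*Proof.* Wherever SoftCut stops, every continuation has risk at least $(1-\varepsilon)r$. In step 1 this holds because a new test costs at least $1\ge r$. In step 2 no tests remain. In step 4 it is Proposition 2(a). One possible continuation runs an optimal policy $\pi^*$ from the beginning, reusing known outcomes. Its average risk is at most $R^*$, which proves the error bound.

Let $K^*$ be the random total cost of $\pi^*$, and let $\theta_B$ be the probability that SoftCut doubles its parameter from $B$. Averaging Proposition 2(b) over the states where this happens gives
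$$\theta_B\le10\Pr[K^*>B/400]+\frac{6\lambda\,\mathrm{err}(\pi^*)}{\varepsilon B}.$$
Take $\Lambda\ge1$. Given that the parameter reaches $2B$, the expected cost incurred at that value is at most $2B\alpha\Lambda$. This follows from Proposition 1, or from $C<2B$ in step 2. Over powers of two we have $\sum_BB\,\mathbf 1[K^*>B/400]\le800K^*$. Hence
$$c(\hat\pi)\le\alpha\Lambda\Big(1+\sum_{B\le C}2B\theta_B\Big)\le O(\alpha\Lambda)\Big(1+c(\pi^*)+\frac{\log C}{\varepsilon}\lambda\,\mathrm{err}(\pi^*)\Big).$$
If SoftCut runs any test, then initially $r>1$, so $R^*\ge1$. For $\lambda=\infty$ the last term vanishes. ∎

**Other losses.** The same oracle gives an additive guarantee for every bounded decision problem.

**Proposition 4.** *Given $k,\varepsilon>0$, run the oracle's outputs with $\omega=0$ and $B=2k/\varepsilon^2$ until saturation. This costs $O(\alpha k\varepsilon^{-2}\log n)$ in expectation. For every loss with values in $[0,1]$, the Bayes decision at the final state has expected loss at most $\varepsilon$ more than that of any policy of expected cost at most $k$.*

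## 4 Oracles for Markov Random Field Noise

From now on, write the score as a single sum $F(\pi)=\sum_j\omega_jD_{s_j}(P^\pi,P_{h_j}^\pi)$. It includes the terms of $F_1$, so $\sum_j\omega_j\le2$.

**Blocks and contexts.** Suppose we are given a tree decomposition of $G$ of width $w$. Each connected subgraph has a set of at most $w+1$ tests whose removal leaves components of at most half its size. Remove such a *block* from each component, and recurse. The blocks form a forest with $d\le1+\log_2N$ levels.

A *context* $v$ is a block together with outcomes for all its ancestor blocks. Let $c(v)$ be the cost of the block and $P_h(\cdot\mid v)$ its conditional law, chosen arbitrarily if $v$ is impossible under $h$. By the global Markov property, $P_h$ is the product of these conditional laws. Contexts themselves form a forest. We write $v\succ(u,x)$ if $v$ lies strictly below $u$ and assigns the outcome $x$ to the block of $u$.

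A policy is *closed* if it runs whole blocks, each after its parent. Under $h$, the next block of a closed policy has law $P_h(\cdot\mid v)$, whatever else has been seen. After a closed policy stops, the remaining blocks form an instance of the same kind. Any policy can be simulated by a closed one at no more than $\kappa=\rho(w+1)d$ times the cost.

**A median model.** Under the posterior mixture, different branches of the forest are dependent. We replace the mixture by a single model $Q$ in which they are independent given their common ancestors. For a surviving hypothesis $g$, let
$$\mathrm{rad}_v(g)=\min\Big\{a:\ p\{h:D(P_g(\cdot\mid v),P_h(\cdot\mid v))\le a\}>\tfrac12\Big\}.$$
Set $Q(\cdot\mid v)=P_g(\cdot\mid v)$ for a minimizer $g$ of $\mathrm{rad}_v$. Let $Q(v)$ be the probability of context $v$ under the product of these laws. Define
$$a_{jv}=D_{s_j}(Q(\cdot\mid v),P_{h_j}(\cdot\mid v)),\qquad \widehat F(\pi)=\sum_j\omega_j\,\mathbb E_Q\min\Big(1,\sum_{v\text{ run by }\pi}a_{jv}\Big).$$
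The key fact, Lemma 12, is that this coverage function is within a constant factor of $F$ for all closed policies simultaneously.

**A linear program.** For a price $\mu$, consider the following program over contexts with $Q(v)>0$:
$$
\begin{aligned}
\max\quad&\sum_j\omega_j\sum_vz_{jv}-\mu\sum_vQ(v)c(v)y_v\\
\text{subject to}\quad&0\le y_v\le1,\qquad y_v\le y_{\mathrm{parent}(v)},\\
&0\le z_{jv}\le a_{jv}Q(v)y_v,\qquad \sum_vz_{jv}\le1,\\
&\sum_{v\succ(u,x)}z_{jv}\le Q(u)Q(x\mid u)y_u\qquad\text{for all }j,u,x.
\end{aligned}\tag{LP}
$$
If the optimum is zero, the oracle declares saturation. Otherwise it descends the forest, running each context it meets with probability $y_v/y_{\mathrm{parent}(v)}$, subject to a spending cap.

**Proposition 5.** *For noise of treewidth $w$, this gives an $O(\kappa d)$-oracle. Its running time is polynomial in the input length and $N^{(w+1)\log q}$.*

For independent noise, every test is its own root. We may then take $\kappa=d=1$ for arbitrary costs.

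**Weak dependence.** Call noise that is Markov on $G$ *$(\Delta,b,\gamma)$-weak* if:

* $G$ has maximum degree $\Delta$.
* Every conditional probability $P_h(x_t\mid x_{-t})$ is at least $b>0$.
* There is a nonnegative matrix $\Gamma$, with row sums at most $1-\gamma$, such that changing $x_u$ moves $P_h(X_t\mid x_{-t})$ by at most $\Gamma_{tu}$ in total variation, for every $h$.

The last requirement is Dobrushin's condition. High-temperature Ising models with bounded fields on grids or expanders are examples.

**Proposition 6.** *For $(\Delta,b,\gamma)$-weak noise there is an $O(\rho(\Delta+1)b^{-\Delta-1}\gamma^{-2})$-oracle. Given the posterior, it runs in time polynomial in the input length and $q^\Delta$.*

We can now state the main result.

**Theorem 7.** *Suppose the noise is Markov on a graph of treewidth $w$, and put $\alpha=\rho(w+1)\log^2N$. SoftCut runs in polynomial time for fixed $w$ and $q$, and in quasi-polynomial time if $w\log q$ is polylogarithmic. For every prior, the following hold.*

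*(a) If the outcomes of all tests determine the class, SoftCut always finds it, at $O(\alpha\log n)$ times the optimal expected cost.*

*(b) Given $k\ge1$ and $\varepsilon,\delta\in(0,1)$, suppose some policy has expected cost at most $k$ and error at most $\delta$. Then SoftCut achieves error at most $(1+\varepsilon)\delta$ at expected cost*
$$O\!\left(\frac{\alpha}{\varepsilon^2}\,\log n\,\log C\,\Big(\log(nC)+\log\log\frac4{\varepsilon\delta}\Big)\right)k.$$

*Part (b) also holds for $(\Delta,b,\gamma)$-weak noise, with $\alpha$ as in Proposition 6, given a routine that computes posteriors.*

*Proof.* Combine Theorem 3 with Proposition 5 or 6. For (a), take $\lambda=\infty$. For (b), we may assume $k\le C$. Use the parameters $\varepsilon'=\varepsilon/3$ and $\lambda=k/(\varepsilon'\delta)$. Then $R^*\le k+k/\varepsilon'$, which gives the cost bound. The error is at most $\delta(1+\varepsilon')/(1-\varepsilon')\le(1+\varepsilon)\delta$. ∎

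## 5 The Price of Correlation

**Theorem 8.** *Assume NP has no randomized quasi-polynomial-time algorithms, and fix $\eta>0$. For $\lambda=\infty$, no quasi-polynomial-time policy achieves any of the following ratios:*

*(a) $\log^{2-\eta}n$, for unit costs, $q=3$ and treewidth one;*

*(b) $2^{\log^{1/2-\eta}N}$, for unit costs, $n=q=2$ and noise that admits polynomial-time exact inference;*

*(c) $2^{\log^{1-\eta}N}$, for $n=2$, treewidth one and $q,\rho\le N$.*

The proofs are in Appendix B. Theorem 3 gives ratio $O(\log n)$ for independent noise, so (a) shows that correlation has a real price. Part (b) shows that efficient inference cannot replace our structural assumptions. Part (c) shows that the dependence on $\rho$ cannot be made polylogarithmic when alphabets are large.

## 6 Conclusions

For Markov noise of bounded treewidth, the term $\log|\mathrm{supp}\,\Theta|$ in the edge-cutting bound can be replaced by a polylogarithm, however strong the correlations are. When the tests do not determine the class, our guarantee concerns the error probability. We do not claim to reproduce the all-tests decision on every outcome, as [9] does by enumeration.

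Three questions remain open: the exact power of the logarithm, a running time polynomial in $q^w$, and tree-structured noise with unobservable variables over a constant alphabet.

## References

1. S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
2. M. Bellare, S. Goldwasser, C. Lund, A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.
3. N. Alon, J. Spencer. *The Probabilistic Method*. Wiley.
4. Y. Chen, S. H. Hassani, A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334.
5. F. Cicalese, E. Laber, A. Saettler. Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. *ICML*, 2014.
6. H. Föllmer. A covariance estimate for Gibbs measures. *J. Funct. Anal.*, 1982.
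7. K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.
8. N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.
9. D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. arXiv:1010.3091.
10. H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, 1988.
11. E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
12. J. Heydari, A. Tajer, H. V. Poor. Active sampling for the quickest detection of Markov networks. arXiv:1711.04268.
13. S. Im, V. Nagarajan, R. van der Zwaan. Minimum latency submodular cover. *ACM Trans. Algorithms*, 2016.
14. J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 1987.
15. S. Jia, F. Navidi, V. Nagarajan, R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.
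16. D. Koller, N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.
17. A. Krause, C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.
18. F. Nan, V. Saligrama. Comments on the proof of adaptive stochastic set cover based on adaptive submodularity. *IEEE Trans. Inf. Theory*, 2017.
19. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.
21. M. Szyfelbein, D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312.

## A Additional Proofs

### A.1 Divergences along a policy

We use the following standard facts. The quantity $D_s$ is nonnegative, concave in $s$, jointly convex in its arguments, and cannot increase under data processing. Concavity gives $D_s\ge2sD$ for $s\le\frac12$. Further,
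$$\mathrm{TV}^2\le2D\le\mathrm{KL},\qquad D(P,R)\le2D(P,Q)+2D(Q,R).$$
Since $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise, every function $U$ with values in $[0,1]$ satisfies
$$\mathbb E_PU\le2\,\mathbb E_QU+4D(P,Q).\tag{1}$$

**Lemma 9.** *For $s\le\frac12$, we have $D_s(P,R)\le4D(P,Q)+4D_s(Q,R)$.*

*Proof.* Let $\zeta=Q^{1/2-s}R^s$ where $QR>0$, and $\zeta=0$ elsewhere. Its Euclidean norm is at most one. Add a coordinate to make it a unit vector, so that $\|\sqrt Q-\zeta\|^2=2D_s(Q,R)$. Then
$$1-\langle\sqrt P,\zeta\rangle=\tfrac12\|\sqrt P-\zeta\|^2\le2D(P,Q)+2D_s(Q,R).$$
Summing over points where $PQR>0$, the Cauchy–Schwarz and Hölder inequalities give
$$\langle\sqrt P,\zeta\rangle=\sum\sqrt{P^{1-s}R^s}\sqrt{P^sQ^{1-2s}R^s}\le\sqrt{1-D_s(P,R)}\le1-\tfrac12D_s(P,R).\qquad∎$$

A *model* specifies the law of each step's outcome given the history. A step is a test or, for closed policies, a block. Divergences of a randomized policy are averages over its seed, so linear inequalities between them need only be proved for deterministic policies.

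**Lemma 10.** *Let $P,R$ be models and $s\le\frac12$. Let $a_l$ be the divergence $D_s$ between their conditional laws at step $l$ of $\pi$, and let $A=\sum_la_l$. Then*
$$\tfrac1{10}\mathbb E_P\min(1,A)\le D_s(P^\pi,R^\pi)\le22\,\mathbb E_P\min(1,A).\tag{2}$$
*If $\pi'$ follows $\pi$ but may halt early, then*
$$D_s(P^\pi,R^\pi)\le5D_s(P^{\pi'},R^{\pi'})+2P[\pi'\text{ halts early}].\tag{3}$$

*Proof.* Work under $P$. Let $Z_l$ be the $s$-th power of the likelihood ratio $R/P$ after $l$ steps, with $0^0=0$. Then $\mathbb E[Z_l\mid\text{past}]=(1-a_l)Z_{l-1}$, and $Z_l^2$ is a supermartingale because $2s\le1$. Thus every stopping time $\tau$ satisfies
$$u_\tau:=1-\mathbb EZ_\tau=\mathbb E\sum_{l\le\tau}Z_{l-1}a_l,\qquad \mathbb E(1-Z_\tau)^2\le2u_\tau.\tag{4}$$
Let $u=D_s(P^\pi,R^\pi)$, so that $u\ge u_\tau$.

For the lower bound in (2), stop when $Z_l\le\frac12$. By (4), this happens with probability at most $8u$, and $\mathbb E\sum_{l\le\tau}a_l\le2u$. Hence $\mathbb E\min(1,A)\le10u$.

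For (3), note that $u-u_\tau\le\mathbb E[Z_\tau;\text{early halt}]$. Since $z\le2(z-1)^2$ for $z\ge2$, this is at most $2P[\text{early halt}]+4u_\tau$.

For the upper bound in (2), stop when $Z_l\ge2$ or $a_1+\dots+a_l\ge1$. Then $u_\tau\le2\,\mathbb E\min(2,A)\le4\,\mathbb E\min(1,A)$. An early halt with $Z_\tau<2$ implies $A\ge1$. The preceding argument therefore gives $u\le5u_\tau+2P[A\ge1]\le22\,\mathbb E\min(1,A)$. ∎

Fix a state, and let $P$ be its posterior mixture. For another model $Q$, define
$$E(\pi)=D(P^\pi,Q^\pi),\qquad F_Q(\pi)=\sum_j\omega_jD_{s_j}(Q^\pi,P^\pi_{h_j}).$$
Convexity gives $E\le F_Q$, because the sum includes the terms of $F_1$. With Lemma 9 we obtain
$$F+E\le13F_Q,\qquad F_Q\le4F+8E.\tag{5}$$
Write $c_P$ and $c_Q$ for expected cost under the two models.

**Lemma 11.** *Suppose $F+E\le\mu c_Q$ on a family of policies that is preserved by early halting. Then $F\le56\mu c_P$ on that family.*

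*Proof.* Let $T=1/(8\mu)$, and let $\pi'$ halt $\pi$ just before its spending would exceed $T$. The transcript of $\pi'$ determines $U=\min(1,\text{spending of }\pi/T)$. Since $c_Q(\pi')\le T\,\mathbb E_QU$, we have
$$F(\pi')+E(\pi')\le\mathbb E_QU/8.$$
By (1), $\mathbb E_QU\le2\mathbb E_PU+\frac12\mathbb E_QU$. Hence $\mathbb E_QU\le4\mathbb E_PU$ and $F(\pi')\le\frac12\mathbb E_PU$. Now (3) gives
$$F(\pi)\le5F(\pi')+4\mathbb E_PU\le7c_P(\pi)/T.\qquad∎$$

### A.2 The analysis of SoftCut

**Proof of Proposition 1.** Running $\sigma$ lowers the expected posterior entropy by
$$\sum_hp(h)\mathrm{KL}(P_h^\sigma\|P^\sigma)\ge F_1(\sigma).$$
So the terms $F_1$ sum to at most $\ln n$ in expectation.

Let $\lambda$ be finite. For each class $i$, the function $\phi_i=\ln(1+M\Psi_i)$ is concave in $p$. Hence it is a supermartingale. Its values lie in $[0,\Phi]$, where $\Phi=\ln(1+Mn(1+\ln\lambda))$.

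Consider a call at which $\mathcal H_i$ is the chosen class and $\xi\le\frac12$. The new posterior is $p(h)\ell_h$, where $\ell_h=P_h^\sigma/P^\sigma$. The function $\ln f(e^y)$ is concave, with derivative $\beta/\max(1,f)$. So the new value of $f_h$ is at most $f_h\ell_h^{\tau_h}$, where $\tau_h=2\beta s_h\in[s_h,\beta]$. Concavity in the order gives
$$1-\mathbb E\ell_h^{\tau_h}=D_{\tau_h}(P^\sigma,P^\sigma_h)\ge\frac{1-\tau_h}{1-s_h}D_{s_h}(P^\sigma,P^\sigma_h)\ge\frac1LD_{s_h}(P^\sigma,P^\sigma_h).$$
The expected new value of $\Psi_i$ is therefore at most $\Psi_i(1-F_2/L)$. Since $f(x)\ge\min(1,x)$, we have $M\Psi_i\ge\min(M,r)\ge1$. By Jensen's inequality, $\phi_i$ drops in expectation by at least $F_2/(2L)$.

Thus, from the first time that $p(\mathcal H_i)\ge\frac12$, the calls with chosen class $i$ contribute at most $2L\Phi$ in expectation. The posterior is a martingale, so that time arrives with probability at most twice the starting value of $p(\mathcal H_i)$. Summing over classes gives $\Lambda\le\ln n+4L\Phi$.

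For $\lambda=\infty$, each $\Psi_i$ is nonincreasing. At a call as above, $\Psi_i\ge1$ and its expected new value is exactly $\Psi_i(1-F_2)$. The same argument with $\phi_i=\ln(1+\Psi_i)$ gives $\Lambda\le\ln n+4\ln(1+n)$. ∎

**Proof of Proposition 2.** For (b), we may assume that $\pi$ finishes within cost $B/400$ with probability at least $0.9$. Let $\pi'$ halt it just before it would exceed that cost. Saturation gives $F(\pi')\le1/400$.

*Case 1: $\xi>\frac12$ or $r\le M$.* Let $\nu_h=p(h)$ outside $\mathcal H_i$, and $\nu_h=p(h)\min(1,\xi/(1-\xi))$ inside it. Then $\nu\le p$ and $\sum_h\nu_h\le2\xi$. Every class has $\nu$-mass at most $\nu(\mathcal H_i)=\min(\xi,1-\xi)$. So the mass outside any class is at least $\xi$.

We claim that every policy $\pi$ satisfies
$$\sum_h\nu_hD(P^\pi,P_h^\pi)\le3\xi F(\pi).\tag{6}$$
If $\xi>\frac12$, the left side is $F_1$, and the claim holds. Otherwise $\nu_h\le2\xi p(h)$ inside $\mathcal H_i$. Outside it, $\lambda p(h)\le r\le M$, so $s_h=\frac12$ and
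$$\omega_h=\frac{(p(h)/\xi)^\beta}{\sum_{g\notin\mathcal H_i}(p(g)/\xi)^\beta}\ge\frac{p(h)/\xi}{n^{1-\beta}}\ge\frac{\nu_h}{3\xi}.$$
This proves (6).

Now take a policy $\pi$ that may halt without announcing a class, and count only wrong announcements as errors. Replacing each $P_h^\pi$ by $P^\pi$, and then using Cauchy–Schwarz and (6), shows that its error is at least
$$\xi P[\text{it announces}]-\sum_h\nu_h\mathrm{TV}(P^\pi,P_h^\pi)\ge\xi\Big(P[\text{it announces}]-\sqrt{12F(\pi)}\Big).\tag{7}$$

In (a) we have $r\le M$, so this case applies. By saturation and (7), the risk of $\pi$ is at least
$$BF+r(1-\sqrt{12F})\ge r-3r^2/B\ge(1-\varepsilon)r.$$
In (b), applying (7) to $\pi'$ gives $\lambda\,\mathrm{err}(\pi\mid\psi)\ge0.7r\ge\varepsilon B/6$.

*Case 2: $\xi\le\frac12$ and $r>M$.* Only (b) can arise. Here $\Psi_i\ge1$, so the hypotheses with $f_h<1/(2n)$ have total weight at most $\frac12$. Thus some $h\notin\mathcal H_i$ has $f_h\ge1/(2n)$ and $D_{s_h}(P^{\pi'},P_h^{\pi'})\le1/200$.

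Let $p'$ be the posterior after $\pi'$, and let $Z=(p'(h)/p(h))^{s_h}$. By (4), $\mathbb E(1-Z)^2\le1/100$, so $P[Z\le e^{-1/2}]<0.07$. Since $\mathbb Ep'(\mathcal H_i)\ge\frac12$, we have $p'(\mathcal H_i)\ge\frac14$ with probability at least $\frac13$. Therefore, with probability at least $\frac13-0.07-0.1>\frac17$, the policy finishes, $Z>e^{-1/2}$, and $p'(\mathcal H_i)\ge\frac14$.

On this event, any announcement is wrong with conditional probability at least $\min(p'(h),\frac14)>0$. That settles $\lambda=\infty$.

For finite $\lambda$, put $x=\lambda p(h)/M$. Since $\beta\ge\frac12$, we have $x\ge1/(4n^2)$. On the event,
$$p'(h)/p(h)\ge e^{-\max(1,f_h)}\ge\frac1{e\max(1,x)}.$$
So $\lambda p'(h)\ge M/(12n^2)$. Also $\lambda/4>M/4$. Hence $\lambda\,\mathrm{err}(\pi\mid\psi)\ge M/(84n^2)\ge C\ge\varepsilon B/6$. ∎

**Proof of Proposition 4.** The entropy argument bounds the cost by $\alpha B\ln n$. At the final state, a transcript drawn from $P^\pi$ independently of $h$ cannot improve the Bayes decision. So a continuation $\pi$ improves it by at most
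$$\sum_hp(h)\mathrm{TV}(P^\pi,P_h^\pi)\le\sqrt{2F_1(\pi)}\le\sqrt{2c(\pi\mid\psi)/B}.$$
By Jensen's inequality, the average over $\psi$ is at most $\sqrt{2k/B}=\varepsilon$. ∎

### A.3 The treewidth oracle

**Lemma 12.** *There is an absolute constant $K$ such that, for the median model and every closed policy, $F+E\le K\widehat F$ and $\widehat F\le KF$.*

*Proof.* By (2), $\widehat F/10\le F_Q\le22\widehat F$. In view of (5), it suffices to prove $E=O(F_1)$.

Fix a deterministic closed policy $\pi$, and choose a surviving $g$ with $D(P^\pi,P_g^\pi)\le F_1$. Then
$$\sum_hp(h)D(P_g^\pi,P_h^\pi)\le4F_1.\tag{8}$$
Write $e_v(h)=D(P_g(\cdot\mid v),P_h(\cdot\mid v))$, and define $e_v(Q)$ likewise. Two sets of posterior mass greater than $\frac12$ intersect, so the choice of $Q$ gives $e_v(Q)\le4\,\mathrm{rad}_v(g)$. Moreover, at least half the mass has $e_v(h)\ge\mathrm{rad}_v(g)$. Thus every set $S$ with $p(S)\ge\frac34$ satisfies
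$$e_v(Q)\le16\sum_{h\in S}p(h)e_v(h).\tag{9}$$

Along any run of $\pi$, let $A_h=\sum_ve_v(h)$ and $A_Q=\sum_ve_v(Q)$. We claim that
$$\min(1,A_Q)\le16\sum_hp(h)\min(1,A_h).$$
If $S=\{h:A_h\le1\}$ has mass at least $\frac34$, sum (9) along the run. Otherwise the right side exceeds one.

Take expectations under $P_g$, and apply both sides of (2) and then (8). This gives $D(P_g^\pi,Q^\pi)=O(F_1)$. Finally, $E\le2D(P^\pi,P_g^\pi)+2D(P_g^\pi,Q^\pi)=O(F_1)$. ∎

**Proof of Proposition 5.** Solve (LP) with $\mu=1/(56K\kappa B)$.

*The program is a relaxation.* Run a closed policy under $Q$. Let $y_v$ be the probability that it runs the block of $v$, given that context $v$ is realized. Let $z_{jv}$ be the expected increase of $\min(1,\sum_ua_{ju})$ caused by running $v$.

Given a context $u$, the decision to run its block is independent of that block's outcome. So $u$ is run with outcome $x$ with probability $Q(u)Q(x\mid u)y_u$. Nothing below $(u,x)$ is run unless this happens, and the total increase along a run is at most one. These observations give all the constraints. The objective equals $\widehat F-\mu c_Q$.

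*Optimum zero.* All closed policies now have $F+E\le K\mu c_Q$. By Lemma 11, they have $F\le c_P/(\kappa B)$. Closing an arbitrary policy multiplies its cost by at most $\kappa$ and, by data processing, does not lower its score. So the state is saturated.

*Positive optimum.* Let $\sigma_0$ descend the forest in a fixed order, using independent coins. It runs a root $v$ with probability $y_v$. After running $u$, it runs each realized child context $v$ with probability $y_v/y_u$. Under $Q$, it runs $v$ with probability $Q(v)y_v$.

Fix $j$, and put
$$W=\sum_{v\text{ run}}\frac{z_{jv}}{Q(v)y_v}.$$
Each summand is at most $a_{jv}\le1$, and $\mathbb EW=\sum_vz_{jv}$. Condition on $v$ being run. The contributions to the conditional mean of $W$ are as follows.

* The contexts on the path to $v$, including $v$, contribute at most $d$.
* The descendants of $v$ contribute at most $1$, by the last constraint summed over $x$.
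* For each proper ancestor $u$, whose outcome $x$ is fixed by $v$, the branches leaving the path at $u$ contribute at most $\sum_{v'\succ(u,x)}z_{jv'}/(Q(u)Q(x\mid u)y_u)\le1$.
* The other trees contribute at most $\sum_{v'}z_{jv'}\le1$.

The last two bounds use the conditional independence of branches under $Q$. It follows that $\mathbb EW^2\le(2d+1)\mathbb EW$. The inequality $\min(1,W)\ge tW-t^2W^2/4$, with $t=2/(2d+1)$, now gives $\mathbb E\min(1,W)\ge\mathbb EW/(2d+1)$.

Put $T=4(2d+1)/\mu$. Since the objective is positive, $\widehat F(\sigma_0)>4c_Q(\sigma_0)/T$. Let $\sigma$ halt $\sigma_0$ just before its spending would exceed $T$. By Markov's inequality,
$$\widehat F(\sigma)\ge\widehat F(\sigma_0)-2c_Q(\sigma_0)/T>2c_Q(\sigma)/T.$$
By (1) and Lemma 12,
$$c_P(\sigma)\le2c_Q(\sigma)+4TE(\sigma)\le(1+4K)T\widehat F(\sigma)\le O(\kappa dB)F(\sigma).$$
Finally, condition the root coins on $\sigma$ running some block. This event has positive probability, and conditioning on it scales cost and score equally.

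*Running time.* There are at most $Nq^{(w+1)d}$ contexts. Junction-tree inference [16] computes all conditional laws and posteriors exactly. The weights and divergences may be irrational, but they enter only the choice of $Q$ and the coefficients of (LP). Approximating them within a factor of two, keeping $a_{jv}\le1$, changes only $K$. Polynomially many bits suffice, since $D_0$ is rational and $D_s\ge s\,\mathrm{TV}^2$. ∎

### A.4 The weak-dependence oracle

We use Dobrushin's comparison theorem ([6]; [10, Theorem 8.20]). Suppose two positive laws on a finite product space both have influences bounded by $\Gamma$. Suppose also that their conditional laws at each site $v$, given all other sites, always differ by at most $\delta_v$ in total variation. Then their marginals at $t$ differ by at most $\sum_vW_{tv}\delta_v$, where $W=\sum_{m\ge0}\Gamma^m$. Here $W$ has row sums at most $1/\gamma$.

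**Proof of Proposition 6.** For an untested $v$, let $\delta_v(g,h)$ be the largest total variation distance between $P_g(X_v\mid x_{-v})$ and $P_h(X_v\mid x_{-v})$, over configurations consistent with $\psi$. Compute
$$S=\max_v\sum_j\omega_js_j\sum_gp(g)\delta_v(g,h_j)^2.$$

Let $Q$ draw each outcome from $\sum_gp(g)P_g(\cdot\mid\text{history})$, with $p$ held fixed. Conditioning on further outcomes preserves the hypotheses of the comparison theorem. So at any history, Cauchy–Schwarz gives
$$\mathrm{TV}(P_g(X_t\mid\cdot),P_h(X_t\mid\cdot))^2\le\gamma^{-1}\sum_vW_{tv}\delta_v(g,h)^2.$$
For laws bounded below by $b$, we have $D_s\le s\,\mathrm{KL}\le s\chi^2\le4s\,\mathrm{TV}^2/b$. By convexity, the weighted sum of the one-step divergences between $Q$ and the $P_{h_j}$ is thus at most $4S/(b\gamma^2)$. Every test costs at least one. So (2), (5) and Lemma 11 give, for an absolute constant $K'$,
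$$F(\pi)\le\frac{K'S}{b\gamma^2}\,c(\pi\mid\psi)\qquad\text{for every }\pi.$$
Declare saturation if $K'S/(b\gamma^2)\le1/B$.

Otherwise, let $\sigma$ run a maximizing $v$ and its untested neighbors. Each configuration of those neighbors has probability at least $b^\Delta$ under every hypothesis. Hence $D(P_g^\sigma,P_h^\sigma)\ge b^\Delta\delta_v(g,h)^2/2$. Using $\sum_j\omega_js_j\le1$ and $2sD\le D_s$, we get
$$\tfrac12b^\Delta S\le\sum_j\omega_js_j\big(2F_1(\sigma)+2D(P^\sigma,P_{h_j}^\sigma)\big)\le3F(\sigma).$$
Thus $F(\sigma)\ge b^{\Delta+1}\gamma^2/(6K'B)$, while $\sigma$ costs at most $\rho(\Delta+1)$. ∎

## B Hard Instances with Correlated Noise

**Proof of Theorem 8(a).** Group Steiner Tree asks for a cheapest rooted subtree that meets each of several groups of vertices. Under our assumption, it has no quasi-polynomial-time $\log^{2-\eta}m$ approximation on hierarchically well-separated trees, where $m$ is the input size [11]. Guess the heaviest edge used, delete heavier edges, contract edges more than $m$ times lighter, and round. At a constant-factor loss, the depth is then $O(\log m)$ and the edge costs $c_e$ are integers in $[2,\mathrm{poly}(m)]$. Let $U$ be their sum.

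Unfold the tree so that each copy of a vertex has $J=\mathrm{poly}(m)$ copies of each child. The root is *live*. Each copy of an edge $e$ is open independently with probability $1/c_e$, and a vertex copy is live if its path to the root is open. Every vertex copy is a test.

Under $h_0$, which has prior $\frac12$ and forms one class, tests report "live" or "dead". For each group, add $U$ hypotheses to the other class. Under these, the live copies of that group's vertices report a third symbol. Each added hypothesis also has a private deterministic test that indicates whether it is true. The noise is Markov on a forest, $n=\mathrm{poly}(m)$, and $N=m^{O(\log m)}$.

A policy can follow an optimal Steiner tree, testing copies across each edge until it finds a live one. If it succeeds for every edge, it knows the class. For suitable $J$, it fails with probability at most $1/n$, and then it runs all private tests. So $R^*\le\mathrm{OPT}+1$.

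Conversely, simulate any zero-error policy $\pi$ under $h_0$. Whenever it sees a live copy, buy the corresponding path to the root. Consider a tested copy, and the path to it from its lowest ancestor known to be live. The history fixes some edges as open and imposes a decreasing event on the others. By Harris's inequality [3, Chapter 6], the path is open with probability at most $\prod_e1/c_e$. Its price is at most $\sum_ec_e\le\prod_ec_e$. So we pay at most one per test in expectation.

At termination, each group has been reached or has had all $U$ of its private tests run. If the latter holds for any group, buy the whole tree. We obtain a Steiner tree of expected cost at most $2c(\pi)$. So approximation ratios transfer up to a constant factor. ∎

**Proof of Theorem 8(b).** Given a binary matrix $A$ with $N$ columns and a vector $y\ne0$ in their span, finding a sparsest solution of $Ax=y$ over $\mathbb F_2$ is the nearest codeword problem. Under our assumption, it cannot be approximated within $2^{\log^{1/2-\eta}N}$ [1].

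Draw $z$ uniformly. Let the hypothesis be $\langle y,z\rangle$, and let test $t$ report $\langle A_t,z\rangle$. Inference is Gaussian elimination. The outcomes of a set of tests determine the hypothesis if and only if their columns span $y$. Hence $R^*$ is the optimal sparsity, and every run of a zero-error policy yields a solution of weight at most its cost. ∎

**Proof of Theorem 8(c).** Take a Set Cover instance with $m$ sets, $m$ elements and optimum $k$. Approximating $k$ within a factor of two is NP-hard [2].

The tests are the nodes of a complete $m$-ary tree of depth $d$. Under $h_0$, every node is off. Under $h_1$, the root is on. Each internal node that is on picks a uniform element, and turns on exactly the children whose sets contain that element. A test reports whether its node is on and, if it is internal and on, the element picked. This noise is Markov on the tree. Leaves cost $1$, internal nodes cost $m^d$, and the prior is uniform.

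Say that a set of leaves *refutes* a node if that node cannot be on while all these leaves are off. An internal node is refuted exactly when its refuted children form a set cover. By induction, the smallest set refuting the root has $k^d$ leaves. So $R^*\le k^d$, and every zero-error policy spends at least $k^d$ under $h_0$.

Under $h_0$, a policy with ratio $\varrho$ therefore spends between $k^d$ and $4\varrho k^d$ with probability at least $\frac12$. If $4\varrho\le2^d$, this estimates $k$ within a factor of two. Take $d=\lceil\log^am\rceil$ for a sufficiently large constant $a$. Then $N$ is quasi-polynomial in $m$, and $4\cdot2^{\log^{1-\eta}N}\le2^d$ for large $m$. ∎
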